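# Prescribing the output performance of a Hebbian model with leaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neuron that follows Oja's rule with leaky synapses learns a distorted version of the principal component of its input. One expects the distortion to shrink as the *quality* of the synapses improves. We ask whether this is true, and which graphs of performance against quality are possible. All inputs considered are uncorrelated. Among connected symmetric leak geometries, we prove that uniform leaking is the only one in which higher quality improves learning for every such input.

We then consider rings of synapses with any fixed symmetric leak profile that reaches nearest neighbors. As the size grows, every nonnegative continuous curve below an explicit ceiling is a locally uniform limit of performance curves, for suitably tuned inputs with two large and many small variances. Above an explicit quality, no other continuous limit is possible. We obtain a similar description for Eigen's model with long binary sequences and fitness values in $[1,\lambda]$, the master having fitness $\lambda$. The continuous limits of the master frequency, as a function of the mutation rate, are exactly the nonnegative functions below Eigen's sharp-peak curve. In both models the error catastrophe can therefore occur, and be reversed, any finite number of times at prescribed places.

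## 1 Introduction to the model and previous work

A linear neuron receives $n$ signals with correlation matrix $C$. It adjusts its weights by Oja's rule [O], but only a fraction $Q\in(0,1)$ of each update reaches the intended synapse. We call $Q$ the quality. The averaged rule, introduced in [X], is

$$w\mapsto w+\gamma\,[TCw-(w^tCw)w],\qquad T=QI+(1-Q)L .$$

The matrix $L$ is the *geometry* of the leaks. We assume it symmetric, nonnegative and irreducible, with zero diagonal and row sums one. In [X] the quality is written $Q=q^n$; for fixed $n$ this is an increasing change of parameter.

Throughout, an *input* is a positive diagonal matrix $C=\mathrm{diag}(c_j)$ with a unique largest entry. We give the corresponding synapse the label $0$, so the correct answer is the coordinate vector $e_0$. By the Perron–Frobenius theorem, $TC$ has a simple principal eigenvalue $\mu$ with a positive eigenvector $w$. For small $\gamma$ this is the direction learned [X]. The *output performance* is

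$$\cos\theta(Q)=\frac{w_0}{\|w\|},$$

where $\|\cdot\|$ is the Euclidean norm. Three geometries were compared in [X].

- **Model 1:** the synapses form a ring, and each leaks to its two neighbors.
- **Model 2:** on the same ring, the leak is halved with each unit of distance.
- **Model 3:** all off-diagonal entries of $L$ equal $1/(n-1)$.

For $C=\mathrm{diag}(\lambda,1,\dots,1)$, all three produce increasing curves with one steep rise, reminiscent of Eigen's error catastrophe [E]. Monotonicity was proved in [X] for model 3 and observed numerically for the other two; see also [RCA]. Later work on uniform leaks found that negatively correlated inputs can cause a crossing, or an avoided crossing, of the leading eigenvalues [RA], [R].

Our question is whether the shape of these curves belongs to the learning rule or to the chosen input. *Does a better synapse always learn better? If not, which performance curves can occur?*

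The same question can be put to Eigen's model. There it is known that the population may pass from a high peak to a flatter one as errors increase [SS], and that one landscape may have several successive thresholds [T], [BML]. The sharp peak in the long-sequence limit is treated in [BC]. We know of no earlier description of all possible curves in either model.

Two ideas in our construction come from elsewhere. The ground state of a double well is very sensitive to small, distant perturbations; this is Simon's "flea on the elephant" [S]. Also, Hutson, Lou, Mischaikow and Poláčik [HLMP] showed that the advantage between two nearly identical competing species can switch arbitrarily often as their diffusion rate varies. They control a first-order perturbation integrated against a squared equilibrium profile, as we will. Here we control the whole curve, for an arbitrary leak profile, and match the construction with an upper bound.

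Section 2 decides when performance is monotone. Section 3 gives the ceiling. Sections 4 and 5 realize all curves below it, and Section 6 treats Eigen's model.

## 2 An analysis of monotonicity

We begin with the input of [X], for which the geometry does not affect monotonicity.

**Proposition 2.1.** *If $C=\mathrm{diag}(\lambda,1,\dots,1)$ with $\lambda>1$, then $\cos\theta(Q)$ is strictly increasing in every geometry.*

*Proof.* Since $T$ has principal eigenvalue $1$, we have $\mu>1$. The eigenvector equation gives

$$w=(\lambda-1)w_0Xe_0,\qquad X=T(\mu I-T)^{-1},$$

so $X_{00}=1/(\lambda-1)$. The matrix $X+I$ is a multiple of $(xI-L)^{-1}$, where $x=(\mu-Q)/(1-Q)>1$. With $m_k=e_0^t(xI-L)^{-k}e_0$, it follows that

$$\tan^2\theta=(\lambda-1)^2\big(\|(X+I)e_0\|^2-(X+I)_{00}^2\big)=\lambda^2\Big(\frac{m_2}{m_1^2}-1\Big).$$

The derivative of $m_2/m_1^2$ in $x$ is $2(m_2^2-m_1m_3)/m_1^3$. It is negative by the Cauchy–Schwarz inequality, because $e_0$ is not an eigenvector of $L$.

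It remains to show that $x$ increases with $\sigma=Q/(1-Q)$. The number $x+\sigma$ is the principal eigenvalue of $C^{1/2}(\sigma I+L)C^{1/2}$. Its derivative in $\sigma$ is $y^tCy>1$, where $y$ is the positive unit eigenvector. □

From now on we often use the parameter

$$s=\frac{1-Q}{Q},\qquad\text{so that}\quad T=Q(I+sL).$$

We write $\nu=\mu/Q$ for the principal eigenvalue of $(I+sL)C$.

**Theorem 2.2.** *(a) In model 3, $\cos\theta(Q)$ is strictly increasing for every input.*

*(b) In any other geometry, for every $\lambda>1$ and $Q_0<1$, there is an input with $\max c_j/\min c_j<\lambda$ whose performance satisfies $\cos\theta(Q_1)>\cos\theta(Q_2)$ for some $Q_0<Q_1<Q_2<1$. The largest variance may have to be placed at a suitably chosen synapse.*

*Proof.* (a) Put $\epsilon=(1-Q)/(n-1)$ and $\xi=(Q-\epsilon)/\mu$. The eigenvector equation reads

$$\mu(1-\xi c_j)w_j=\epsilon\sum_k c_kw_k .$$

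Hence $\xi<1/c_0$, and $w_j$ is proportional to $1/(1-\xi c_j)$. Substituting back,

$$\sum_j\frac{\xi c_j}{1-\xi c_j}=\frac{Q-\epsilon}{\epsilon}.$$

The left side increases with $\xi$ and the right side with $Q$, so $\xi$ increases with $Q$. Every ratio $w_j/w_0=(1-\xi c_0)/(1-\xi c_j)$, $j\ne0$, strictly decreases with $\xi$.

(b) Suppose that $L_{ij}>0$ always implies $L_{ik}=L_{jk}$ for all $k\neq i,j$. Then any two neighbors of a synapse are neighbors of each other, so irreducibility makes all off-diagonal entries positive. They are then constant in each column, and we are in model 3. We may therefore label three synapses so that $L_{01}>0$ and $L_{02}\ne L_{12}$.

Take $c_0=c_1=1$, and choose the other $c_k\in(1/\lambda,1)$ so that

$$\Sigma=\sum_{k\ge2}\frac{c_k}{1-c_k}\,(L_{0k}^2-L_{1k}^2)\ne0 .$$

After exchanging the labels $0$ and $1$ if necessary, $\Sigma>0$. Normalize $\|w\|=1$ and let $s\to0$. Then $\nu=1+O(s)$ and

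$$w_k=s\,\frac{L_{0k}w_0+L_{1k}w_1}{1-c_k}+O(s^2)\qquad(k\ge2).$$

Eliminating $\nu$ between rows $0$ and $1$ of the eigenvector equation gives

$$L_{01}(w_0^2-w_1^2)=\sum_{k\ge2}c_kw_k(L_{0k}w_1-L_{1k}w_0).$$

Since $w_0^2+w_1^2=1-O(s^2)$, both $w_0$ and $w_1$ are $1/\sqrt2+O(s)$. The right side is then $s\Sigma/2+O(s^2)$, and

$$w_0^2=\frac12+\frac{s\,\Sigma}{4L_{01}}+O(s^2).$$

For small $s$, the performance is thus higher at $2s$ than at $s$. By continuity this remains true when $c_1$ is lowered slightly. □

**Conclusion.** Model 3 is the only geometry in which higher quality helps for every input. The violation found above may be small. We next determine how large it can be.

## 3 The error matrix and a ceiling on the performance

If only input $0$ is active, the neuron learns $Te_0$. Unless the quality is poor, no input does better.

**Lemma 3.1.** *In any geometry and for any input, if $Q\ge(1-Q)\|Le_0\|$, then $\cos\theta(Q)\le Q/\|Te_0\|$.*

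*Proof.* The hypothesis says that $\|Te_0\|^2\le2Q^2$. For $k\ne0$ we have $(T^2)_{0k}\ge2QT_{0k}$. Therefore

$$(T^2)_{0k}\ge\frac{\|Te_0\|^2}{Q}\,T_{0k}$$

for all $k$, with equality at $k=0$. Write $w=Tu$, where $u=Cw/\mu\ge0$. Then

$$\|Te_0\|\,\|w\|\ \ge\ (T^2u)_0\ \ge\ \frac{\|Te_0\|^2}{Q}\,w_0 .\qquad\square$$

A *leak profile* is a function $p:\mathbb Z\to[0,1]$ such that

$$p(-k)=p(k),\qquad p(0)=0,\qquad p(1)>0,\qquad \sum_kp(k)=1 .$$

On a ring of $n$ synapses it defines the geometry $L_{ij}=p(\mathrm{dist}(i,j))/Z_n$, where $Z_n$ normalizes the rows. As $n\to\infty$, the bound of Lemma 3.1 tends to

$$\Phi(Q)=\frac{Q}{\sqrt{Q^2+(1-Q)^2\|p\|^2}}=\frac1{\sqrt{1+s^2\|p\|^2}} .$$

Its hypothesis holds for large $n$ whenever $Q>Q_*=\|p\|/(1+\|p\|)$.

- In **model 1**, $p(\pm1)=1/2$, so $\|p\|^2=1/2$ and $Q_*=\sqrt2-1\approx0.41$.
- In **model 2**, $p(k)=2^{-|k|-1}$ for $k\ne0$, so $\|p\|^2=1/6$ and $Q_*\approx0.29$.

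## 4 Tuning an eigenvalue with weak inputs

Fix a profile $p$ and a compact interval $J\subset(0,\infty)$ of values of $s$. We work on the line $\mathbb Z$, with $L_{xy}=p(x-y)$. For a finite set $B$, let $L_B$ be the restriction of $L$ to $B$.

A *pattern* is a function $c:\mathbb Z\to[0,\infty)$ with finite support $S\ni0$, such that

$$H(s)=C^{1/2}(I+sL_S)C^{1/2}$$

is irreducible. Let $\nu(s)$ be the principal eigenvalue of $H(s)$, let $y(s)$ be its positive unit eigenvector, and put $u=C^{1/2}y$. The learned vector on $\mathbb Z$ is then $w=(I+sL)u$.

Multiplying each $c_x$ by $1+\eta\alpha_x$ changes $\nu$, to first order, by $\eta\nu\sum_x\alpha_xy_x^2$. We want this sum to approximate any given function of $s$.

If $p$ has infinite support, there are infinitely many $D\ge1$ with $p(D)=\max_{k\ge D}p(k)$. By a diagonal argument, we fix an infinite set $\mathcal D$ of such integers along which

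$$\frac{p(D+x)}{p(D)}\longrightarrow r(x)\in[0,1]\qquad\text{for every }x\ge0 .\tag{1}$$

Note that $r(0)=1$. For a finite set $B\subset\{0,1,2,\dots\}$ and a positive diagonal matrix $A=\mathrm{diag}(a_x)_{x\in B}$, define

$$f(s)=(I-sL_BA)^{-1}r|_B .$$

We will use Müntz's theorem [BE, Chapter 4]. It states that if $\Lambda$ is a set of nonnegative integers containing $0$, and $\sum_{j\in\Lambda\setminus\{0\}}1/j=\infty$, then the powers $s^j$, $j\in\Lambda$, span a dense subspace of $C[0,b]$ for every $b>0$.

**Lemma 4.1.** *Suppose $p$ has infinite support. For every $h\in C(J)$ and $\varepsilon>0$, there are a set $B=\{0,\dots,N\}$ and positive $a_x$ with $\sum a_x<\varepsilon$, such that some linear combination of the functions $f_x^2$ is within $\varepsilon$ of $h$ on $J$.*

*Proof.* **Step 1:** *For every $m$, there is a pair $(B,A)$ with $|B|=2m$ for which $m$ of the functions $f_x^2$ are linearly independent.*

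Put $M=A^{1/2}L_BA^{1/2}$ and $\tilde r=A^{1/2}r|_B$, so that $A^{1/2}f=(I-sM)^{-1}\tilde r$. We construct $B=\bigcup_{j\le m}\{x_j,x_j+1\}$ by induction, with $x_1=0$. We require that $M$ be irreducible and have distinct, simple, positive eigenvalues $\lambda_1,\dots,\lambda_m$ whose unit eigenvectors $\phi_k$ satisfy:

(i) $\phi_k^t\tilde r\ne0$ for every $k$;

(ii) the $m\times m$ matrix $\big(\phi_k(x_j)^2\big)$ is invertible.

For $m=1$, take $A=I$ and $\phi_1=(1,1)^t/\sqrt2$. To add a pair, give both new sites a value $a_*$ with $a_*p(1)>\|M\|$, and let $x_{m+1}\to\infty$ through the support of $p$. The enlarged matrix is irreducible and tends to

$$M\oplus a_*p(1)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The old simple eigenvalues persist, and their eigenvectors tend to $\phi_k\oplus0$. They keep property (i), since $r$ is bounded. Let $\lambda_{m+1}$ be the new principal eigenvalue. Its eigenvector is positive, so it also satisfies (i). The matrix in (ii) tends to the direct sum of the old matrix and $1/2$. This completes the induction.

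The function $f_{x_j}^2$ has at $1/\lambda_k$ a double pole whose coefficient is a nonzero multiple, depending only on $k$, of $\phi_k(x_j)^2/a_{x_j}$. By (ii), the functions $f_{x_1}^2,\dots,f_{x_m}^2$ are independent.

**Step 2:** *Many orders of vanishing are available.*

For a pair $(B,A)$, form the matrix whose rows list the first $K$ Taylor coefficients at $s=0$ of the functions $f_x^2$. Let $\rho_K$ be the largest rank of this matrix over all pairs, and let $\rho_0=0$. Each increment $\rho_{K+1}-\rho_K$ is $0$ or $1$. Define

$$\Lambda=\{j\ge0:\rho_{j+1}>\rho_j\}.$$

Since $f_0(0)=1$ when $0\in B$, we have $0\in\Lambda$.

In Step 1, the $f_x$ have the common denominator $\det(I-sL_BA)$ and numerators of degree at most $2m-1$. A nonzero combination of their squares therefore vanishes at $0$ to order at most $4m-2$. Hence $\rho_{4m}\ge m$. So $\Lambda$ has at least $m$ elements below $4m$, for every $m$, and Müntz's theorem applies. Choose $K$ and a combination of the powers $s^j$, with $j\in\Lambda$ and $j<K$, that is within $\varepsilon/2$ of $h$ on $J$.

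**Step 3:** *Rescaling.*

The Taylor coefficients are polynomials in the $a_x$. Enlarging $B$, with $a_x=0$ at the new sites, leaves the old $f_x$ unchanged. Thus, for $B=\{0,\dots,N\}$ with $N$ large, each of the ranks $\rho_1,\dots,\rho_K$ is witnessed by a minor that is a nonzero polynomial. Choose positive $a_x$ at which none of these minors vanishes.

For each $j\in\Lambda$ with $j<K$, the span of the $f_x^2$ now contains a function $F_j(s)=s^j+O(s^{j+1})$. Replacing $A$ by $\delta A$ replaces $f(s)$ by $f(\delta s)$. As $\delta\to0$, we have $\delta^{-j}F_j(\delta s)\to s^j$ uniformly on $J$. A small $\delta$ gives the result. □

**Lemma 4.2.** *For every profile, every $h\in C(J)$ and every $\varepsilon>0$, there is a pattern supported in $\{0,1,2,\dots\}$, with $c_0=1$ and $\sum_{x>0}c_x<\varepsilon$, and there are real numbers $\alpha_x$, with $\alpha_0=0$, such that*

$$\Big|\sum_x\alpha_x\,y_x(s)^2-h(s)\Big|<\varepsilon\qquad(s\in J).$$

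*Proof.* Suppose first that $p$ has finite support, with largest element $R$. Take $c_{kR}=\delta$ for $k=1,\dots,K$. Then $H$ is tridiagonal. As $\delta\to0$ we have $\nu\to1$ and $y_0\to1$. Solving the rows from $k=K$ down to $k=1$ gives

$$\frac{y_{kR}}{y_{(k-1)R}}=s\,p(R)\sqrt{c_{kR}\,c_{(k-1)R}}\;(1+o(1)).$$

Hence $\delta^{1-2k}y_{kR}^2\to(s\,p(R))^{2k}$ uniformly on $J$. The powers $s^2,s^4,\dots$ span a dense subspace of $C(J)$, so we can choose first $K$ and then $\delta$.

Now suppose that $p$ has infinite support. We may assume $(1+s)\varepsilon<1/2$ on $J$. Apply Lemma 4.1 to $h(s)/s^2$, with a sufficiently small tolerance. For $D\in\mathcal D$ and $x\in B$, put

$$c_{D+x}=\frac{a_x}{1+a_x}.$$

This defines a pattern, since $p(D)>0$ and $p(1)>0$. The block of $H$ on $D+B$ has norm below $1/2$, and its coupling to site $0$ tends to zero as $D\to\infty$. Thus $\nu\to1$ and $u_0\to1$. On $D+B$ the eigenvector equation is

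$$(\nu C^{-1}-I-sL_B)\,u|_{D+B}=s\,u_0\,\big(p(D+x)\big)_{x\in B},$$

and $C^{-1}-I=A^{-1}$ there. By (1), $u_{D+x}/p(D)\to s\,a_xf_x(s)$ uniformly on $J$. Constant multiples of $y_{D+x}^2$ therefore tend to $s^2f_x^2$, and a large $D\in\mathcal D$ finishes the proof. □

We also need the standard reduction of a double well to two dimensions.

**Lemma 4.3.** *Let $H,\nu,y$ come from a pattern. For $\eta\to0^+$, let $Y_\eta(s)$ be a nonnegative unit eigenvector of $(H\oplus H)+\eta V_\eta$. Suppose that $V_\eta$ converges uniformly on $J$ to a continuous symmetric matrix $V$ with blocks $V_{ij}$. Put*

$$\kappa=y^tV_{12}y,\qquad\Delta=y^t(V_{11}-V_{22})y,$$

*and assume $\kappa>0$ on $J$. Then $Y_\eta\to(\beta y,\beta'y)$ uniformly, where $\beta,\beta'>0$, $\beta^2+\beta'^2=1$, and the ratio $\tau=\beta'/\beta$ is determined by*

$$\frac1\tau-\tau=\frac\Delta\kappa .$$

*Proof.* Take any sequence of pairs $(\eta,s)$, with $\eta\to0$, along which $s$ and $Y_\eta(s)$ converge. The limit is a nonnegative eigenvector of $H\oplus H$, so it has the form $(\beta y,\beta'y)$ with $\beta,\beta'\ge0$.

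Let $\nu_\eta$ be the eigenvalue of $Y_\eta$. For both $z=(y,0)$ and $z=(0,y)$ we have

$$(\nu_\eta-\nu)\,z^tY_\eta=\eta\,z^tV_\eta Y_\eta .$$

Eliminate $\nu_\eta-\nu$ between these two equations, divide by $\eta$, and pass to the limit. The result is $\kappa(\beta^2-\beta'^2)=\Delta\beta\beta'$. This forces $\beta,\beta'>0$ and determines the limit. Uniformity follows by compactness. □

## 5 Prescribing the output performance

**Theorem 5.1.** *Fix a leak profile $p$, and let $g$ be continuous on $(0,1)$.*

*(a) If $0\le g\le\Phi$, there are inputs $C_n$ on the rings of size $n$ whose performance curves converge to $g$, uniformly on compact subsets of $(0,1)$.*

*(b) If $g$ is a limit of performance curves on these rings as $n\to\infty$, then $0\le g\le\Phi$ on $[Q_*,1)$.*

*Proof.* Part (b) follows from Lemma 3.1 and the continuity of $g$.

For (a), regard $g$ and $\Phi$ as functions of $s$. By a diagonal argument, it suffices to approximate $g$ on a fixed compact interval $J$, to a fixed tolerance, for all large $n$. We may assume $0<g<\Phi$ on $J$. We will place two almost identical patterns side by side, and tune the share of the weight that each receives.

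**Step 1:** *The target.* If $p$ has finite support with largest element $R$, put $\omega=p(R)$ and $\kappa_0=s^2\omega^2$. Otherwise put $\omega=0$ and $\kappa_0=s$. Define

$$F(s,t)=\Big[(1+t^2)(1+s^2\|p\|^2)+2t\,s^2\omega^2\Big]^{-1/2}.$$

As $t$ runs from $0$ to $\infty$, this decreases strictly from $\Phi$ to $0$. So there is a continuous function $t(s)>0$ with $F(s,t(s))=g(s)$. Apply Lemma 4.2 to

$$h=\kappa_0\Big(\frac1t-t\Big)$$

with a small $\varepsilon$, obtaining $c$ and $\alpha$.

Below, the constants in $O(\sqrt\varepsilon)$ depend only on $p$, $J$ and $g$. We have $\|H-e_0e_0^t\|=O(\sqrt\varepsilon)$. Using the Cauchy–Schwarz inequality for the last estimate, it follows that

$$\nu=1+O(\sqrt\varepsilon),\qquad\|y-e_0\|=O(\sqrt\varepsilon),\qquad\|u-e_0\|_1=O(\sqrt\varepsilon).\tag{2}$$

**Step 2:** *Two wells.* For each $x\in S$, put the variance $c_x(1+\eta\alpha_x)$ at $x$ and the variance $c_x$ at the mirror site $-D-x$. We couple the two halves at order $\eta$, as follows.

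*Infinite support.* Take $D\in\mathcal D$ and $\eta=p(D)$, and let $D\to\infty$. The matrix of the combined pattern has the form required by Lemma 4.3. With $\alpha$ regarded as a diagonal matrix,

$$V_{11}=\tfrac12(\alpha H+H\alpha),\qquad V_{22}=0,\qquad(V_{12})_{xx'}=s\sqrt{c_xc_{x'}}\;r(x+x').$$

Hence $\kappa=s\sum_{x,x'}u_xu_{x'}\,r(x+x')$.

*Finite support.* Take $D=2R$, add a variance $\eta$ at the site $-R$, and let $\eta\to0$. The halves have no direct coupling, and the new site is coupled only to $0$ and $-2R$. The principal eigenvector $Y$, with eigenvalue $\nu_\eta\to\nu$, satisfies

$$(\nu_\eta-\eta)\,Y_{-R}=s\omega\sqrt\eta\,(Y_0+Y_{-2R}).$$

Thus $Y_{-R}\to0$. Eliminating this coordinate brings the other equations to the form of Lemma 4.3, with

$$V_{12}=V_{22}=\frac{s^2\omega^2}{\nu}\,e_0e_0^t,\qquad V_{11}=V_{22}+\tfrac12(\alpha H+H\alpha).$$

Hence $\kappa=s^2\omega^2y_0^2/\nu$.

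In both cases, (2) gives

$$\kappa=\kappa_0+O(\sqrt\varepsilon),\qquad\Delta=\nu\sum_x\alpha_xy_x^2=h+O(\sqrt\varepsilon).$$

The function $\tau\mapsto1/\tau-\tau$ has derivative at most $-1$. So the limiting ratio in Lemma 4.3 is $\tau=t+O(\sqrt\varepsilon)$.

**Step 3:** *The performance.* For small $\eta$, Lemma 4.3 and (2) show that the learned vector of the combined pattern is

$$w=(I+sL)(\beta e_0+\beta'e_{-D})+O(\sqrt\varepsilon)\quad\text{in }\ell^1(\mathbb Z).$$

The inner product of $(I+sL)e_0$ and $(I+sL)e_{-D}$ is $2s\,p(D)+s^2(p*p)(D)$. It equals $s^2\omega^2$ in the finite case, and tends to zero in the infinite case. Consequently, uniformly on $J$,

$$\frac{w_0}{\|w\|}=F(s,\tau)+O(\sqrt\varepsilon)=g(s)+O(\sqrt\varepsilon).$$

**Step 4:** *Back to the ring.* Fix $\eta$ so small that the two largest variances are those at $0$ and $-D$, both equal to $1$. Identify the ring with an interval of integers centered at $0$. As $n\to\infty$, each fixed column of the ring geometry converges in $\ell^1$ to the corresponding column of $L$. The pattern has finite support, so its performance on the ring converges uniformly on $J$ to its performance on the line.

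For each large $n$, lower $c_{-D}$ slightly and replace the zero variances by small positive ones. The principal eigenvalue is simple, so this changes the performance on $J$ as little as we wish. The result is an input in the sense of Section 1. □

**Corollary 5.2.** *Fix a profile, $\varepsilon>0$, and disjoint compact sets $G,G'\subset(0,1)$. On every sufficiently large ring there is one input for which*

$$\cos\theta\ge\Phi-\varepsilon\ \text{ on }G,\qquad\cos\theta\le\varepsilon\ \text{ on }G'.$$

*Proof.* Take $g=\chi\Phi$, where $\chi:(0,1)\to[0,1]$ is continuous, equal to $1$ on $G$ and to $0$ on $G'$. □

**Conclusion.** For $Q\ge Q_*$, the ceiling is the only restriction on a continuous limiting curve. This applies in particular to models 1 and 2.

## 6 An extension to Eigen's model

Let the sites now be the sequences $x\in\{0,1\}^\ell$, with Hamming distance $|x-y|$. Each letter is miscopied with probability $a/\ell$, so that

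$$T_{xy}=(a/\ell)^{|x-y|}(1-a/\ell)^{\ell-|x-y|}.$$

The probability of a faithful copy tends to $e^{-a}$. Fix $\lambda>1$. A *landscape* assigns fitness $c_o=\lambda$ to the master sequence $o=0\dots0$, and a fitness in $[1,\lambda)$ to every other sequence. The equilibrium population is the principal eigenvector $w$ of $TC$, normalized by $\sum_x w_x=1$. Its eigenvalue is the mean fitness $\mu=\sum_x c_xw_x$.

For the sharp peak, where all other fitnesses equal $1$, the master frequency $w_o$ tends to Eigen's curve

$$E(a)=\max\Big\{0,\ \frac{\lambda e^{-a}-1}{\lambda-1}\Big\}.$$

**Theorem 6.1.** *A continuous function $g$ on $(0,\infty)$ is the locally uniform limit, as $\ell\to\infty$, of the master frequencies of some sequence of landscapes if and only if $0\le g\le E$.*

*Proof.* **Step 1:** *The ceiling.* This is the classical estimate. We have $\mu\ge1+(\lambda-1)w_o$ and $\mu w_o\le\lambda e^{-a}w_o+\lambda a/\ell$. Together these give

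$$w_o\le E(a)+\sqrt{\frac{\lambda a}{(\lambda-1)\ell}},\tag{3}$$

which proves necessity.

For sufficiency, $E$ vanishes from $a=\log\lambda$ on. By (3) and a diagonal argument, it is enough to approximate $g$ on a compact interval $J\subset(0,\log\lambda)$, for all large $\ell$. We may assume that $g=E/(1+t)$ on $J$, with $t$ continuous and positive.

**Step 2:** *The landscape.* Define

$$\Gamma_k(a)=a^k\sum_{j\ge1}j^k\lambda^{-j}.$$

Let $d=2K+1$. For $1\le k\le K$, the functions $\Gamma_k^2/\Gamma_d$ span the odd polynomials in $1/a$ of degree below $2K$. Given $\varepsilon>0$, we can therefore choose $K$ and real $\alpha_k$ so that, on $J$,

$$\Big|\sum_{k=1}^K\alpha_k\frac{\Gamma_k^2}{\Gamma_d}-\Big(\frac1t-t\Big)\Big|<\varepsilon .\tag{4}$$

Let $o'$ have ones exactly in positions $1,\dots,d$. Obtain $z_k$ from $o$, and $z_k'$ from $o'$, by flipping positions $d+1,\dots,d+k$. Write $\alpha_k=\alpha_k^+-\alpha_k^-$ with $\alpha_k^\pm\ge0$, and set

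$$c_o=c_{o'}=\lambda,\qquad c_{z_k}=1+\alpha_k^+\ell^{2k-d},\qquad c_{z_k'}=1+\alpha_k^-\ell^{2k-d}.$$

All other fitnesses equal $1$. Each of the $2K$ small perturbations is $O(1/\ell)$.

**Step 3:** *A finite system.* For large $\ell$, we have $\mu\ge\lambda T_{oo}\ge\mu_0$ on $J$, for some constant $\mu_0>1$. Hence

$$w=G(C-I)w,\qquad G=\sum_{j\ge1}\mu^{-j}T^j .$$

The entry of $G$ between two sequences at distance $k$ is

$$G_k=\sum_{j\ge1}\mu^{-j}\pi_j^k(1-\pi_j)^{\ell-k},\qquad\pi_j=\frac{1-(1-2a/\ell)^j}{2}\le\frac{ja}\ell .$$

To prove uniform convergence on $J$, we may work along a subsequence on which $a$ and $\mu$ converge. By dominated convergence, for each fixed $k$,

$$\ell^kG_k\longrightarrow a^k\sum_{j\ge1}j^k(e^{-a}/\mu)^j .\tag{5}$$

Put $W=\max(w_o,w_{o'})$ and $M=\max_k\ell^k\max(w_{z_k},w_{z_k'})$. Since $k\le j+|j-k|$, the equation at $z_k$ gives

$$\ell^kw_{z_k}=(\lambda-1)\,\ell^kG_k\,w_o+O(\ell^{-d})W+O(\ell^{-1})M .\tag{6}$$

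The same holds with $z_k'$ and $o'$. In particular $M=O(W)$. The equation at $o$ is

$$\big(1-(\lambda-1)G_0\big)w_o=(\lambda-1)G_d\,w_{o'}+\sum_k\alpha_k^+\ell^{2k-d}G_k\,w_{z_k}+O(\ell^{-2d})W,\tag{7}$$

and there is a symmetric equation at $o'$, with $\alpha_k^-$.

The right sides of these two equations are $O(\ell^{-d})W$. Using the one with the larger weight, we get $(\lambda-1)G_0\to1$. By (5), this means $\mu\to\lambda e^{-a}$, and so $\ell^kG_k\to\Gamma_k$.

**Step 4:** *The share of the master.* Substitute (6) into (7) and into its counterpart at $o'$, and eliminate the common factor $1-(\lambda-1)G_0$. After multiplying by $\ell^d$, we find

$$\Gamma_d\,(w_o^2-w_{o'}^2)=w_ow_{o'}\sum_k\alpha_k\Gamma_k^2+o(W^2).$$

Thus $w_{o'}/w_o$ tends to the positive solution $\tau$ of $1/\tau-\tau=\sum_k\alpha_k\Gamma_k^2/\Gamma_d$. By (4), $|\tau-t|<\varepsilon$.

The mean fitness is $\mu=1+(\lambda-1)(w_o+w_{o'})+O(1/\ell)$, so $w_o+w_{o'}\to E(a)$. Therefore $w_o\to E/(1+\tau)$ uniformly on $J$, and this limit is within $\varepsilon$ of $g$.

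Finally, for each $\ell$, lower $c_{o'}$ slightly. This makes the master strictly fittest and changes $w_o$ on $J$ as little as we wish. □

## 7 Discussion and conclusions

The increasing curves of [X] have two separate explanations. A flat background of variances gives monotonicity in every geometry, and uniform leaking gives it for every input. On a ring with a fixed leak profile and unrestricted variances, only the ceiling remains. In model 1, for instance, Corollary 5.2 gives an input that is learned with $\cos\theta>0.95$ at quality $0.7$. The same input is missed almost entirely at quality $0.8$, recovered at $0.9$, and missed again at $0.99$.

Large networks are not needed for this. In model 1, fix $k$ values $s_1,\dots,s_k$ inside $J$, and choose $1/t-t$ to be a large multiple of $\prod_i(s^2-s_i^2)$. Lemma 4.2 then needs only $K=k+1$ weak inputs, and the combined pattern occupies $2k+5$ consecutive sites. So $2k+6$ synapses suffice for $k$ arbitrarily sharp losses and recoveries at prescribed qualities.

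Our results concern equilibria and specially chosen inputs. The constructions use two nearly equal peaks, so the spectral gap is small and convergence is slow. We make no claim about typical inputs or finite populations. In Theorem 5.1 most variances are very small, and we do not know whether the theorem has an analogue with a fixed bound on their ratios. Theorem 2.2(b) and Theorem 6.1 do hold with such a bound. For $Q<Q_*$ we have realized every curve under $\Phi$, but we have not determined which other curves occur.

**In conclusion:** the analogy between leaky learning and error-prone replication extends to the whole family of possible curves. In both models a simple ceiling bounds the result. Below that ceiling, a lower error rate need not give a better answer.
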